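# Finding Exact Nearest Neighbors Through Cluster Pruning, in Every Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster pruning attaches each data point to the nearest of $m$ random leaders, and answers a query by scanning the clusters of its $b$ nearest leaders. Chierichetti, Panconesi, Raghavan, Sozio, Tiberi and Upfal analyzed it for data and queries drawn from a hierarchical mixture of Gaussians, in dimension high enough to separate the topics. They showed that one probe finds the exact $K$ nearest neighbors with constant probability, and that $b$ probes fail with probability $e^{-\Omega(b)}$.

We strengthen this analysis in three ways.

1. Suppose the hierarchy has bounded degree and logarithmic depth, and its variances shrink by at least a fixed factor per level. Then in *every* dimension, one probe fails with probability $\tilde O(\lambda^{1/s})$. Here $\lambda$ is $K$ plus the largest expected size of a leaf topic, divided by the average cluster size. The constant $s$ is explicit and independent of the dimension.
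2. Under the same assumptions, recursive cluster pruning is exact with probability $1-o(1)$. Its query cost is $K$ plus that leaf size, up to logarithmic factors.
3. For regular, separated hierarchies whose variances decay geometrically and not too fast, the failure probability is $\Theta(\lambda^{b/s})$ for fixed $b$ and $K$, when leaves are polynomially large and $\lambda$ is polynomially small. In that range the exponent $1/s$ is optimal, and each further probe gains a power of $n$.

**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Cluster Pruning, Exact Nearest Neighbors, Gaussian Mixtures

## 1. INTRODUCTION

Let $S$ be a set of $n$ points in $\mathbb R^d$. The $K$-nearest neighbors problem asks for the $K$ points of $S$ closest to a query $q$. Many practical indexes divide $S$ into Voronoi cells and inspect only a few cells near $q$. They lose a true neighbor when a cell boundary passes between it and the query. How often does that happen?

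Chierichetti et al. [1] studied this question for cells centered at random data points, and introduced a model in which documents belong to a hierarchy of topics. Their bounds on exact retrieval come from events on which the scanned cells contain the query's entire topic. For that argument the topics must be separated, and with one probe the event has only constant probability.

We study the distance from the query to the cell boundary instead. This gives polynomially small failure probabilities, and it works when topics overlap.

### 1.1 The technique

Preprocessing selects $m$ *leaders* from $S$ uniformly at random; the standard choice is $m=\sqrt n$. Every point joins the *cluster* of its nearest leader. A query *probes* the clusters of its $b$ nearest leaders and returns the best $K$ points in them.

Distances are Euclidean, and leaders are the sampled points themselves. This is the version analyzed in [1]. We do not treat the variant that replaces leaders by centroids.

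In the recursive scheme the leaders are indexed in the same way. We draw nested random samples $S=S_0\supset S_1\supset\dots\supset S_L$ and attach each point of $S_j$ to its nearest point in $S_{j+1}$. A query scans $S_L$, then the cluster of the best point found, and so on down to $S_0$.

### 1.2 Framework and Metrics

Cost is the number of distance computations. Quality is measured by
$$P_b=\Pr(\text{$b$ probes miss at least one of the $K$ nearest neighbors}).$$
The probability is over the model, the data, the query and the leaders. The competitive recall of [1], which is the fraction of true neighbors returned, equals one with probability $1-P_b$.

The model is defined in Section 2.1. Each topic has at most $c$ sub-topics. The variance of a sub-topic is at most $1-\epsilon$ times that of its parent. No leaf topic has probability above $w$. Put
$$\rho=\sqrt{1-\epsilon},\qquad s=\max\Big\{1,\frac{\ln c}{\ln(1/\rho)}\Big\},\qquad N=K+nw,\qquad \lambda=\frac{mN}{n}. \tag{1}$$
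Our bounds are useful when $\lambda$ is small, that is, when an average cluster is larger than both $K$ and a leaf topic. The proofs in [1] also need leaves no larger than clusters, since they use a subtree that generates about $\sqrt n$ points.

### 1.3 Results

The analysis in [1] is written for complete $c$-ary trees and assumes $\epsilon=\Omega(\log n/\sqrt d)$. Its Theorem 2.9 gives a constant probability of success for one probe, about $0.2$ for small $c$. Its Theorem 2.10 gives $P_b=O(e^{-b/2ec})$. The sketch of its Theorem 2.11 also asserts that $P_1=o(1)$. The argument given there, however, shows only that the probed cluster contains $K$ points of the query's leaf, not that it contains the nearest ones.

**One probe.** Our main result, Theorem 2.4, is that for fixed $c$ and $\epsilon$ and depth $O(\log n)$,
$$P_1=\tilde O(\lambda^{1/s})\qquad\text{for every } d\ge1 .$$
The hidden polylogarithmic factor does not depend on $d$. The tree may be irregular, its leaves may have unequal probabilities, and variances may differ within a level. With $\sqrt n$ leaders, $n^\kappa$ equally likely leaves, $1/2<\kappa\le1$ and $K\le n^{1-\kappa}$, the bound is $\tilde O(n^{-(\kappa-1/2)/s})$.

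**Several probes.** Theorems 2.6 and 2.7 concern the regular, separated setting of [1]. Take the parameters of the last example with $\kappa<1$, fixed $K$ and $b$, and $d/\log n\to\infty$. If the standard deviation at depth $j$ is $\rho^j$, with $1/c<\rho<1$, then
$$P_b=\Theta\big(n^{-b(\kappa-1/2)/s}\big).$$
These two theorems also allow $\epsilon$ to vanish. If variances do not decay at all and $d/\log^3 n\to\infty$, they give $P_b=\Theta((\log n)^{-b/2})$.

**Cost.** Under the assumptions of Theorem 2.4, all clusters have $\tilde O(n/m+nw)$ points with high probability (Theorem 2.9). This loses logarithmic factors against the bounds of [1] for constant and for large $d$, but covers every $d$. Recursion then gives exact answers with probability $1-o(1)$ at cost $\tilde O(N)$, using linear space and one probe per level (Theorem 2.10). In the example the cost is $\tilde O(n^{1-\kappa})$, compared with $O(\sqrt n\log n)$ per probe in [1].

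### 1.4 Related prior work

Bruch [2] surveys clustering-based retrieval. We know of no improvement to the analysis of [1] for its model.

Karger and Ruhl [10], Cayton [3], and Houle and Nett [8] analyze other sampling-based indexes in terms of the expansion rate. That rate need not be small here. In high dimension the points of a leaf are almost equidistant, so the rate is at least their number. Chávez [4] proves a recall guarantee for a sampled inverted index in any metric. It attaches each point to logarithmically many leaders and assumes a gap in neighborhood overlaps.

The bound closest in form to ours is that of Dasgupta and Sinha [7]. For a doubling measure of dimension $d_0$, their randomized partition trees with cells of size $n_0$ miss the nearest neighbor with probability roughly $n_0^{-1/d_0}$. Their cuts have independent random directions. Our cuts are bisectors of data points, and we assume no doubling condition on the measure.

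We borrow three ideas. Lemma 2.2 follows Clarkson [6], who used packing bounds and exchangeability of the query to count the points having a given site as an approximate nearest neighbor. The calculation in Lemma 2.1 is related to energy estimates for randomly perturbed fractals [9]. Lemma 2.3 uses Nazarov's inequality [11], in the form proved in [5].

## 2. THEORETICAL ANALYSIS

After defining the model, we show that its samples satisfy $s$-dimensional packing bounds, whatever the value of $d$. It follows that few leaders compete for a typical query, and that the query is seldom close to a cell boundary. We then treat one probe, several probes, and cost.

### 2.1 The generative model

Fix a rooted tree of height $h$ in which every node has at most $c$ children, where $c\ge2$. Each node $u$ has a number $\sigma(u)>0$, and $\sigma(v)\le\rho\,\sigma(u)$ for each child $v$ of $u$. The mean of the root is arbitrary. A child $v$ of $u$ has mean $\mu(v)=\mu(u)+\sigma(u)G_v$, where the $G_v$ are independent standard Gaussian vectors in $\mathbb R^d$.

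To generate a point, draw a leaf $u$ from a fixed distribution whose largest probability is $w$. The point is $\mu(u)+\sigma(u)G$, for a fresh standard Gaussian $G$. The data and the query are generated in this way, independently given the means. A random tree, as in [1], is covered by conditioning on it.

We attach each of the $n+1$ points to its leaf by one more edge. Every edge from $u$ to a child then carries an independent *step* $\sigma(u)G$. We write $x\wedge y$ for the lowest common ancestor of two points.

By exchangeability, we may first generate $n+1$ points, then choose $m$ of them uniformly as leaders, and then choose $q$ uniformly among the rest. The *labels* are the leaves of the points together with these choices. They are independent of the steps. Ties between distances have probability zero.

### 2.2 The analysis

Except in Section 2.2.3, we fix $c$, $\epsilon\in(0,1)$ and $\alpha>0$. We let $\nu\ge\max(n,3)$ satisfy $h\le\alpha\ln\nu$, and put $\Lambda=\ln\nu$. One may read $\nu=n$; the extra parameter is needed only for recursion.

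Constants depend only on $c,\epsilon,\alpha$, and $\tilde O$ hides a factor $C\Lambda^C$. We may assume that $\nu$ is large. A *dyadic* number is an integer power of two.

#### 2.2.1 Properties of the Model

The unit ball has volume at most $(2\pi e/d)^{d/2}$. Bounding the Gaussian density by its maximum gives, for every vector $x$,
$$\Pr(|x+\sigma G|\le t)\le\Big(\frac{\sqrt e\,t}{\sigma\sqrt d}\Big)^d. \tag{2}$$

Choose $W=C\sqrt{d\Lambda}$, with $C\ge1$, so that $\Pr(|G|>(1-\rho)W)\le\nu^{-10}$. Let $\mathcal G$ be the event that the $n+1$ points satisfy the following.

- **(G1)** Any two points below a node $u$ are within distance $2W\sigma(u)$.
- **(G2)** Distinct points satisfy $|x-y|\ge\nu^{-6}\sqrt d\,\sigma(x\wedge y)$. If $d\ge12\Lambda$, they satisfy $|x-y|\ge\sqrt d\,\sigma(x\wedge y)/3$.
- **(G3)** If the tree paths from $x$ to $x'$ and from $y$ to $y'$ share no edge, then
$$|\langle x-x',y-y'\rangle|\le4\sqrt{\Lambda/d}\;|x-x'|\,|y-y'|.$$

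Given any labels, $\mathcal G$ fails with probability $O(\nu^{-4})$. For (G1), bound the at most $\nu^2$ steps on the paths to the points, and sum a geometric series. For (G2), apply (2) to each pair. In (G3) the two differences are independent and isotropic, so their cosine exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. A union bound over quadruples finishes the claim.

For a point $y$, let $\mathcal T(y)$ consist of the dyadic $t$ such that $[t,2t)$ meets $[\nu^{-6}\sqrt d\,\sigma(u),\,2W\sigma(u)]$ for some ancestor $u$ of $y$. This set depends only on the leaf of $y$, and it has $O(\Lambda^2)$ elements. On $\mathcal G$, the distance from $y$ to any other point lies in $[t,2t)$ for some $t\in\mathcal T(y)$.

Given $\theta>0$, descend each branch of the tree until reaching either a leaf or a node with $\sigma\le\theta$. The points below a stopping node form a *$\theta$-block*. The block is *small* if that node has $\sigma\le\theta$. Any other block consists of the points of one leaf.

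A node $u$ with $\sigma(u)>\theta$ has at most
$$c\,(\sigma(u)/\theta)^s \tag{3}$$
blocks below it. Indeed, a stopping node $k\ge1$ levels below $u$ satisfies $\rho^{k-1}\sigma(u)>\theta$, and $c\le\rho^{-s}$.

**LEMMA 2.1.** *Let $d\ge s$. With probability $1-O(\nu^{-4})$, the following holds for every point $y$, every $t\in\mathcal T(y)$ and every dyadic $\eta\in[1/\nu,1]$. Put $\theta=\eta t/(12W)$. Apart from $\tilde O((1+nw)\eta^{-s})$ exceptional points, the points within distance $2t$ of $y$ lie in $\tilde O(\eta^{-s})$ small $\theta$-blocks.*

PROOF. The number of other points in the leaf of a given point is dominated by $\mathrm{Bin}(n,w)$. By Chernoff's bound, with probability $1-O(\nu^{-4})$ no leaf has more than $N_0=O(nw+\Lambda)$ points. Fix such labels, and fix $y,t,\eta$.

Order the points in each block by index, and fix $i\le N_0$. In every block not containing $y$, call the $i$th point, if there is one, a *marker*. Let $Z$ count the markers within distance $3t$ of $y$.

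Consider distinct markers $z_1,\dots,z_k$. Let $u_j$ be the lowest ancestor that $z_j$ shares with any of $y,z_1,\dots,z_{j-1}$. These points lie in other blocks than $z_j$, so $\sigma(u_j)>\theta$. None of them uses the step from $u_j$ towards $z_j$. By (2), and because $\min(1,x^d)\le x^s$,
$$\Pr\big(|z_j-y|\le3t\;\big|\;y,z_1,\dots,z_{j-1}\big)\le\Big(\frac{3\sqrt e\,t}{\sigma(u_j)\sqrt d}\Big)^s .$$
Once the earlier markers are chosen, there are at most $j(h+1)$ possibilities for $u_j$. By (3), the sum of the right side over all choices of $z_j$ is at most $jH$, where
$$H=c(h+1)\Big(\frac{3\sqrt e\,t}{\theta\sqrt d}\Big)^s=\tilde O(\eta^{-s}),\qquad H\ge1.$$
Summing over ordered $k$-tuples gives $\mathbb E\binom Zk\le H^k$. Since $\binom Zk\ge(Z/k)^k$ for $Z\ge k$, we get $\Pr(Z\ge2kH)\le2^{-k}$. Take $k=\lceil12\Lambda\rceil$ and a union bound over the $\tilde O(\nu^2)$ choices of $y,t,\eta,i$.

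On $\mathcal G$ a small block has diameter at most $\eta t/6$. If it has a point within $2t$ of $y$, then its first point is within $3t$ of $y$. So $i=1$ bounds the number of such blocks. Summing over $i\le N_0$ bounds the number of nearby points in blocks that are not small; these are the exceptional points. The block of $y$ adds either one small block or at most $N_0$ exceptional points. □

For a point $x$, we use the following notation.

- $R(x)$ is its distance to the nearest leader.
- $r(x)$ is its distance to the $K$th nearest other point.
- $v(x)$ is its lowest ancestor with at least $K$ other points below it.
- $r^*(x)=2W\sigma(v(x))$. This depends only on the labels, and $r(x)\le r^*(x)$ on $\mathcal G$.

For a leader $y$, let $D(y)$ be the set of non-leaders $x$ with $|x-y|\le5R(x)$.

**LEMMA 2.2.** *With probability $1-O(\nu^{-4})$, every leader $y$ satisfies the following.*

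*(a) $|D(y)|=\tilde O(n/m+nw)$. If $d<s$, then $|D(y)|=\tilde O(n/m)$.*

*(b) If $d\ge s$, then for every dyadic $\eta\in[1/\nu,1]$, only $\tilde O(N\eta^{-s})$ points $x\in D(y)$ have $r^*(x)>\eta R(x)$.*

PROOF. Generate the points before choosing the leaders. Assume $\mathcal G$ and, if $d\ge s$, the conclusion of Lemma 2.1. It suffices to count, for each $t\in\mathcal T(y)$, the points $x\in D(y)$ with $|x-y|\in[t,2t)$. These have $R(x)\ge t/5$.

(a) For every point $y$ and every $t\in\mathcal T(y)$, cover the points within $2t$ of $y$ by $\tilde O(1)$ *pieces* of diameter at most $t/6$. If $d<s$, use grid cubes. If $d\ge s$, use Lemma 2.1 with $\eta=1$, which leaves out $\tilde O(1+nw)$ points.

There are $\tilde O(\nu)$ pieces in all. A piece with more than $6\Lambda(n+1)/m$ points receives no leader with probability at most $\nu^{-6}$. So we may assume that all such pieces receive one. A piece containing a point with $R(x)\ge t/5$ has no leader, and (a) follows.

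(b) Apply Lemma 2.1 with the given $\eta$. If $r^*(x)>\eta R(x)$, then $\sigma(v(x))>\eta t/(10W)>\theta$. If such an $x$ lies in a small block, then $v(x)$ is strictly above the root of that block, so the block has at most $K$ points. The count is therefore $\tilde O((K+1+nw)\eta^{-s})$. □

From now on $R,r,r^*$ denote the values at $q$. Let $M\ge1$ be the number of leaders within distance $5R$ of $q$. Equivalently, $M$ is the number of sets $D(y)$ that contain $q$.

Suppose $m\le n/2$. Then $q$ is uniform among at least $n/2$ non-leaders. Summing Lemma 2.2 over the leaders gives
$$\mathbb E M=\tilde O(1)\qquad\text{if }\lambda\le1\text{ or }d<s, \tag{4}$$
$$\mathbb E\big[M\,\mathbf 1(r^*>\eta R)\big]=\tilde O(\lambda\eta^{-s})\qquad\text{if }d\ge s\text{ and }\eta\in[1/\nu,1]\text{ is dyadic}. \tag{5}$$
The event on which the lemma fails contributes only $O(m\nu^{-4})$ to these expectations.

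#### 2.2.2 Quality of the search results: one probe

We use Nazarov's inequality [11], as stated in [5, Theorem 1]. If $Y$ is a centered Gaussian vector in $\mathbb R^k$ whose coordinates have variance at least $\tau^2$, then for all $z\in\mathbb R^k$ and $x>0$,
$$\Pr(Y_j\le z_j+x\ \ \forall j)-\Pr(Y_j\le z_j\ \ \forall j)\le\frac x\tau\big(\sqrt{2\ln k}+2\big).$$
Apply this to the unit normals of a Voronoi cell, which has fewer than $m$ facets. For any fixed $q'$, the point $q'+\tau G$ lies in the cell and within $x$ of its boundary with probability $O(x\sqrt\Lambda/\tau)$.

Assume $m\ge2$. Let $\beta(x)$ be the distance from $x$ to the boundary of its Voronoi cell, and write $\beta=\beta(q)$.

**LEMMA 2.3.** *Let $a\ge0$ be a function of the labels, and let $\eta\ge0$ be a number. Then*
$$\Pr\big(\mathcal G\text{ and }\beta\sqrt d\le a+\eta R\big)\le\tilde O(1)\cdot\mathbb E\big[M\min(1,\eta+a/R)\big]+O(\nu^{-4}).$$

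PROOF. Fix the labels. Let $u$ be the lowest ancestor of $q$ with a leader below it. On $\mathcal G$ we have $R\in[t,2t)$ for some $t\in\mathcal T(q)$ with $t\le2W\sigma(u)$. For each such $t$ we bound the probability of
$$\mathcal E_t=\{R\in[t,2t),\ \beta\sqrt d\le a+2\eta t\},$$
without conditioning on $\mathcal G$.

Put $\tau=t/(4W)\le\sigma(u)$. No leader uses the step from $u$ towards $q$. By splitting that step, we can write $q=q'+\tau G$, where $G$ is a standard Gaussian independent of $q'$ and the leaders. Except with probability $\nu^{-10}$, we have $|\tau G|\le t/4$.

Define two counts.

- $M'_t$ is the number of leaders within $9t/4$ of $q'$, provided all leaders are at distance at least $3t/4$ from $q'$. Otherwise it is zero.
- $M_t$ is the number of leaders within $5t/2$ of $q$, provided $R\ge t/2$. Otherwise it is zero.

If $\mathcal E_t$ holds and $|\tau G|\le t/4$, then the leader of $q$ is one of those counted by $M'_t$. Condition on $q'$ and the leaders, and apply Nazarov's inequality to each of these cells. Since $W/\sqrt d=\tilde O(1)$,
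$$\Pr(\mathcal E_t)\le\nu^{-10}+\tilde O(\eta+a/t)\,\mathbb E M'_t .$$
When $|\tau G|\le t/4$ we have $M_t\ge M'_t$. As $G$ is independent of $M'_t$, this gives $\mathbb EM'_t\le2\,\mathbb EM_t$. Also $M_t\ge1$ on $\mathcal E_t$. Hence
$$\Pr(\mathcal E_t)\le\nu^{-10}+\tilde O(1)\min(1,\eta+a/t)\,\mathbb EM_t .$$
Finally, $M_t>0$ implies $2R/5\le t\le2R$. At most three dyadic $t$ satisfy this, and each has $M_t\le M$. Sum over $t$ and average over the labels. □

**THEOREM 2.4.** *Fix $c$, $\epsilon\in(0,1)$ and $\alpha$. Draw the data and the query from the model of Section 2.1, with $h\le\alpha\ln\nu$. For every $d\ge1$ and all $1\le K,m\le n$,*
$$P_1=\tilde O(\lambda^{1/s}),$$
*where $\lambda$ and $s$ are given by (1). If $d<s$, then moreover $P_1=\tilde O((mK/n)^{1/d})$.*

PROOF. We may assume $m\ge2$. Let $y$ be the leader of $q$. If the search fails, some true neighbor $p$ has a leader $z\ne y$. The bisector of $y$ and $z$ then meets the segment $qp$, so
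$$\beta\le\frac{|\langle q-p,\,y-z\rangle|}{|y-z|}\le r. \tag{6}$$

*Case $d\ge s$.* We may assume $\lambda\le1/2$, and hence $m\le n/2$. Suppose that $\mathcal G$ holds and the search fails.

First suppose that $d\ge12\Lambda$ and some leader lies below $q\wedge p$. Then (G1) and (G2) give
$$R\le2W\sigma(q\wedge p)\le6Wr^*/\sqrt d.$$
So $r^*>\eta R$ for a fixed dyadic $\eta\le 1$ of order $1/\sqrt\Lambda$. By (5), this has probability $\tilde O(\lambda)$.

In all other cases $\beta\sqrt d\le4\sqrt\Lambda\,r^*$. If $d<12\Lambda$, this is immediate from (6). If no leader lies below $q\wedge p$, then the paths from $q$ to $p$ and from $y$ to $z$ share no edge, and it follows from (6) and (G3).

Lemma 2.3, with $a=4\sqrt\Lambda\,r^*$ and $\eta=0$, now gives
$$P_1\le\tilde O(\lambda)+\tilde O(1)\,\mathbb E\big[M\min(1,r^*/R)\big].$$
Let $\eta_0$ be the dyadic number in $[\lambda^{1/s},2\lambda^{1/s})$. It lies in $[1/\nu,1]$. With sums over dyadic $\eta\in[\eta_0,1]$, we have
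$$\min(1,x)\le\eta_0+\sum_\eta\eta\,\mathbf 1(x>\eta).$$
By (4) and (5), the expectation above is
$$\tilde O\Big(\eta_0+\sum_\eta\lambda\eta^{1-s}\Big)=\tilde O\big(\eta_0+\lambda\eta_0^{1-s}\big)=\tilde O(\lambda^{1/s}).$$

*Case $d<s$.* Now $d$ is bounded by a constant. Put $\lambda'=mK/n$, which we may assume is at most $1/2$. Let $\eta_0$ be the dyadic number in $[\lambda'^{1/d},2\lambda'^{1/d})$. By (6), Lemma 2.3 and (4), failure with $r\le\eta_0R$ has probability $\tilde O(\eta_0)$.

It remains to count, on $\mathcal G$, the non-leaders $x$ with $\beta(x)\le r(x)$ and $r(x)>\eta_0R(x)$. Classify them by:

- their leader $y$;
- the $t\in\mathcal T(y)$ with $R(x)\in[t,2t)$;
- the largest dyadic $\eta\in[\eta_0,1]$ with $r(x)>\eta R(x)$.

Fix a class, and take a grid of cubes of diameter $\eta t$. A cube containing a member $x$ of the class has at most $K$ points, since $r(x)>\eta t$.

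If $\eta=1$, the class meets $O(1)$ cubes. If $\eta<1$, then $\beta(x)\le r(x)<4\eta t\le2t$. So the cube of $x$ lies within $5\eta t$ of the boundary of a convex body, namely the cell of $y$ intersected with the ball of radius $4t$ about $y$. Surface area is monotone under inclusion of convex bodies, so this neighborhood has volume $O(\eta t^d)$. In either case the class meets $O(\eta^{1-d})$ cubes.

There are $\tilde O(m)$ classes, and therefore $\tilde O(mK\eta_0^{1-d})$ points in all. The query is one of them with probability $\tilde O(\lambda'\eta_0^{1-d})=\tilde O(\lambda'^{1/d})$. Finally, $\lambda'^{1/d}\le\lambda^{1/s}$. □

#### 2.2.3 Quality of the search results: several probes

In this section the model is *regular*. The tree is complete and $c$-ary, its leaves are equally likely, and $\sigma(u)=\sigma_j$ at depth $j$. We allow any $\epsilon\in[0,1)$, possibly depending on $n$. We assume
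$$1\le b<m\le c^h\le n/(2K). \tag{7}$$
Let $g=\lceil\log_cm\rceil$. A subtree rooted at depth $g$ expects about one leader. Put
$$V_j=\sum_{i=j}^h\sigma_i^2,\qquad\delta_j=\sqrt{V_h/V_j},\qquad\Phi=\sum_{j=g}^hc^{\,g-j}\delta_j ,$$
$$\epsilon_*=\max\Big\{\epsilon,\frac1{h+1}\Big\},\qquad\xi=(n+1)^2e^{-d\epsilon_*^2/72}+e^{-n/(8c^h)} .$$
The error term $\xi$ is $n^{-\omega(1)}$ whenever both $d\epsilon_*^2$ and the expected leaf size are $\omega(\log n)$. This includes the setting of [1]. We may assume $\xi<1$, and so $d\ge2$.

We begin with the separation argument of [1]. If $x\wedge y$ has depth $j$, then $|x-y|^2/(2V_j)$ has law $\chi^2_d$. Let $\mathcal S$ be the event that all these variables lie in $d(1\pm\epsilon_*/3)$, and that the leaf of $q$ has at least $K$ data points. The standard bound $\Pr(|\chi_d^2/d-1|\ge x)\le2e^{-dx^2/8}$ for $0<x<1$, together with Chernoff's bound, gives $\Pr(\mathcal S)\ge1-\xi$.

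We have both $V_{j+1}\le(1-\epsilon)V_j$ and $\sigma_j^2\ge V_j/(h+1)$. Hence $V_{j+1}\le(1-\epsilon_*)V_j$. On $\mathcal S$, a deeper common ancestor therefore means a strictly smaller distance. In particular, all true neighbors lie in the leaf of $q$.

Let $u$ be the lowest ancestor of $q$ with a leader below it. Let $J$ be its depth and $Q$ the number of leaders below it. For a data point $p$ in the leaf of $q$, write
$$\Delta=p-q,\qquad\mathbf e=\Delta/|\Delta|,\qquad o=(p+q)/2,\qquad F(y)=|y-o|^2 .$$
Expanding squares shows that $|q-y|<|q-z|$ and $|p-z|<|p-y|$ both hold exactly when
$$|F(y)-F(z)|<\langle\Delta,z-y\rangle. \tag{8}$$
On $\mathcal S$, failure thus requires a true neighbor $p$, with leader $z$, and $b$ other leaders $y$ satisfying (8). All $b+1$ of these leaders lie below $u$.

Let $\mathcal S'$ be $\mathcal S$ with one more requirement, imposed only when $J<h$: for each of the $K$ data points $p$ nearest to $q$ in its leaf, all leaders are at distance at least $\sqrt{dV_J}/4$ from the line $pq$.

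Condition on the labels, with $J<h$, and on the steps from the leaf of $q$ to its points. For a leader $y$, the vector $y-q$ is then a shifted isotropic Gaussian of variance at least $V_J$. Applying (2) in $\mathbf e^\perp$ bounds the probability of each violation by $e^{-(d-1)/2}$. Thus $\Pr(\mathcal S')\ge1-2\xi$.

**LEMMA 2.5.** *Fix labels with $J<h$ and with at least $K$ data points in the leaf of $q$. Fix $\ell\le K$, and let $p$ be the $\ell$th nearest of them to $q$. Fix distinct leaders $y_0,\dots,y_k$ below $u$, with $k\ge1$. Let $j_i$ be the greatest depth of $y_i\wedge y_{i'}$ over $i'<i$. The probability that $\mathcal S'$ holds, and that one of these leaders satisfies (8) as $z$ against all the others, is at most*
$$(C\sqrt k)^k\prod_{i=1}^k\delta_{j_i},$$
*where $C$ is an absolute constant.*

PROOF. Let $A=\max_i|\langle\mathbf e,y_i-\mu(u)\rangle|$. On $\mathcal S$ we have $|\Delta|^2\le3dV_h$. So the event implies
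$$|F(y_i)-F(y_0)|\le4A|\Delta|\le\omega:=7A\sqrt{dV_h}\qquad(1\le i\le k).$$

Expose the randomness in three stages.

1. Expose the steps from the leaf of $q$ to its points. These determine $\Delta$.
2. Expose the $\mathbf e$-components of all other steps. These determine $A$ and $\omega$.
3. Expose the remaining components on the paths to $q,y_0,y_1,\dots,y_k$, in that order.

Just before the turn of $y_i$, with $i\ge1$, both $F(y_0)$ and $\langle\mathbf e,y_i-o\rangle$ are known. The projection of $y_i-o$ on $\mathbf e^\perp$ is a known vector plus an isotropic Gaussian of variance $V_{j_i}$. Let $X_i$ be its norm.

The event confines $X_i^2$ to a known interval of length $2\omega$, and it requires $X_i\ge\sqrt{dV_J}/4$. It therefore confines $X_i$ to a known interval of length at most $4\omega/\sqrt{dV_J}$.

A noncentral chi distribution is a Poisson mixture of central ones, whose densities are bounded by an absolute constant. Hence $X_i$ has density $O(V_{j_i}^{-1/2})$. The conditional probability of the $i$th constraint is thus $O(\delta_{j_i}A/\sqrt{V_J})$.

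Multiply these bounds. After the first stage, each $\langle\mathbf e,y_i-\mu(u)\rangle$ has law $N(0,V_J)$. So $\mathbb E(A/\sqrt{V_J})^k\le(k+1)k^{k/2}$, and the lemma follows. □

**THEOREM 2.6.** *In the regular model, under (7), for every integer $1\le k\le b$,*
$$P_b\le K\,b^2\,(1-1/c)^b\,\big(Cb^{3/2}\Phi\big)^k+2\xi,$$
*where $C$ depends only on $c$.*

PROOF. Put $\gamma=1-1/c$, $m_j=mc^{-j}$ and $\Psi_j=\sum_{j'=j}^h c^{\,j-j'}\delta_{j'}$.

Condition on $J=j<h$ and $Q=i>b$. The leaves of these $i$ leaders are independent and uniform over the leaves below $u$ that lie outside the child containing $q$. These make up at least half of the leaves below $u$. So one such leader shares an ancestor of depth $j'$ with one of $l$ earlier leaders with probability at most $2lc^{\,j-j'}$. The product in Lemma 2.5 therefore has mean at most $k!\,(2\Psi_j)^k$.

A union bound over $\ell$ and over sets of $k+1$ leaders gives
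$$\Pr(\text{failure and }\mathcal S'\mid J=j,\,Q=i)\le K\,i^{k+1}\big(C\sqrt k\,\Psi_j\big)^k. \tag{9}$$
This also holds for $j=h$, because $\Psi_h=1$.

For $j<h$ we have $\Pr(J=j,Q=i)=\gamma^i\Pr(\mathrm{Bin}(m,c^{-j})=i)$. For $j=h$ the factor $\gamma^i$ is absent. The binomial probability is at most $m_j^i/i!$. It is also at most $(i+1)/m_j$, since $\mathbb E[1/(1+\mathrm{Bin}(m,c^{-j}))]\le1/m_j$. Using $1/i!\le2\gamma^i$, we obtain
$$\Pr(J=j,Q=i)\le\begin{cases}2\gamma^im_j^i&\text{if }j\ge g,\\ \gamma^i(i+1)/m_j&\text{if }j<g.\end{cases}$$

In the sum $m_j\Psi_j=\sum_{j'\ge j}m_{j'}\delta_{j'}$, the terms with $j'\ge g$ total at most $\Phi$. The other terms have $\delta_{j'}\le\delta_g\le\Phi$, so they total at most $2m_j\Phi$. Thus $\Psi_j\le3\Phi/m_j$ for $j\ge g$, where $m_j\le1$, and $\Psi_j\le3\Phi$ for $j<g$, where $m_j>1$. Since $i>k$, summing geometric series gives
$$\sum_j\Pr(J=j,Q=i)\,\Psi_j^k\le(2i+6)\,\gamma^i\,(3\Phi)^k .$$
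Combine this with (9), and use $\sum_{i>b}i^{k+2}\gamma^i\le\gamma^b(Cb)^{k+2}$ and $k\le b$. □

Since the $\sigma_j$ do not increase, $\delta_j\le(h-j+1)^{-1/2}$. It follows that
$$\Phi=O\big((h-g+1)^{-1/2}\big). \tag{10}$$
Taking $k=1$ gives $P_b=O(K\Phi\,e^{-b/2ec})+2\xi$. Apart from the separation error $\xi$, which [1] leaves implicit, this multiplies the bound of [1] by $O(K\Phi)$, uniformly in $b$. For fixed $K$ that factor tends to zero as $h-g\to\infty$.

Taking $k=b$ gives a bound of order $\Phi^b$ for fixed $b$ and $K$. The next theorem supplies the corresponding lower bound.

**THEOREM 2.7.** *In the regular model, assume (7), $h\ge g+b+1$, and $\sigma_{j+1}\ge\rho_0\sigma_j$ for all $j$, where $\rho_0>0$. Then*
$$P_b\ge C'\delta_g^{\,b}-\xi,$$
*where $C'>0$ depends only on $c,b,\rho_0$.*

PROOF. Constants in this proof depend on $c,b,\rho_0$. The claim is empty unless $\xi<C'$. By taking $C'$ small, we may therefore assume that $\xi$ is small and $d$ is large.

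Put $V=V_g$ and $\tau^2=V_{g+b+1}$. Since $V_j\le(1+\rho_0^{-2})V_{j+1}$, we have $\tau^2=\Theta(V)$.

*The labels.* Consider the ancestor of $q$ at depth $g$. Choose $b+1$ of its descendants at depth $g+b+1$, outside the child containing $q$. This is possible because $c^b\ge b+1$. Require one leader below each chosen node, and no other leader below the ancestor. This has probability at least
$$\binom m{b+1}c^{-(g+b+1)(b+1)}(1-c^{-g})^m=\Omega(1).$$
Independently, the leaf of $q$ receives one of the $n-m\ge c^h$ other data points with probability at least $1-1/e$.

Fix such labels. Call these leaders $y_0,\dots,y_b$, and let $p$ be the data point nearest to $q$ in its leaf. Suppose that $\mathcal S$ holds, and that (8) holds with $z=y_0$ for each $y=y_1,\dots,y_b$. Then $p$ is the true nearest neighbor and belongs to the cluster of $y_0$, while $q$ probes $y_1,\dots,y_b$. It therefore suffices to show that these $b$ inequalities hold with probability $\Omega(\delta_g^b)$.

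*One free coordinate per leader.* Condition on the steps from the leaf of $q$ to its points. With probability at least $1/2$, we have $|\Delta|^2\ge dV_h$, and $o$ is within $O(\sqrt{dV})$ of the mean of that leaf. Assume this.

Write $y_i-o=U_i+\tau G_i$, where $\tau G_i$ is the sum of the steps from the chosen node to $y_i$. The $G_i$ are independent of each other and of all the $U_i$. Let $\bar U_i$ be the projection of $U_i$ on $\mathbf e^\perp$. For $i\ge1$, put
$$\mathbf e_i=\bar U_i/|\bar U_i|,\qquad\zeta_i=\langle\mathbf e_i,G_i\rangle.$$
Let $\mathcal F$ be generated by all the $U_i$, by $G_0$, and by the vectors $G_i-\zeta_i\mathbf e_i$. Given $\mathcal F$, the variables $\zeta_1,\dots,\zeta_b$ are independent standard normals. Moreover,
$$F(y_i)=B_i+2\tau|\bar U_i|\zeta_i+\tau^2\zeta_i^2, \tag{11}$$
where $B_i$ is $\mathcal F$-measurable.

Consider the following $\mathcal F$-measurable conditions, for all $1\le i\le b$:
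$$\langle\mathbf e,y_0-y_i\rangle\ge\sqrt V, \tag{12}$$
$$|B_i-F(y_0)|\le C\sqrt d\,V,\qquad\sqrt{dV}/C\le|\bar U_i|\le C\sqrt{dV}. \tag{13}$$

Condition (12) has probability $\Omega(1)$. Indeed, each $\langle\mathbf e,U_0-U_i\rangle$ is a centered normal of variance at most $2V$, so all are $O(\sqrt V)$ in absolute value with probability at least $1/2$. It then suffices that $\langle\mathbf e,G_0\rangle$ exceed a constant and that the other $\langle\mathbf e,G_i\rangle$ be negative.

Condition (13) fails with probability as small as we wish when $C$ is large, for three reasons.

- The vectors $y_i-o$ have a common isotropic Gaussian law, with variance at most $2V$ and mean of norm $O(\sqrt{dV})$. So the $F(y_i)$ have a common mean and variance $O(dV^2)$, and Chebyshev's inequality applies.
- We have $\mathbb E|\bar U_i|^2=O(dV)$, and hence $\mathbb E|F(y_i)-B_i|=O(\sqrt d\,V)$. Markov's inequality applies to both.
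- The vector $U_i$ includes the steps from depth $g$ to the leaf of $q$, of total variance $V-V_h\ge V/2$. So (2) gives the lower bound on $|\bar U_i|$.

Thus (12) and (13) hold together with probability $\Omega(1)$.

Assume both. On any fixed bounded interval, and for $d$ large, the right side of (11) has derivative in $\zeta_i$ between $\tau|\bar U_i|$ and $3\tau|\bar U_i|$. This is $\Theta(\sqrt d\,V)$. By (13), it therefore equals $F(y_0)$ at some $\zeta_i=O(1)$. On an interval of length $\Omega(\delta_g)$ about that value,
$$|F(y_i)-F(y_0)|<\delta_g\sqrt d\,V=\sqrt{dV_hV}\le\langle\Delta,y_0-y_i\rangle .$$
Each $\zeta_i$ falls in its interval with probability $\Omega(\delta_g)$, independently of the others. □

**COROLLARY 2.8.** *In the regular model, fix $c,b,K$ and $\kappa\in(1/2,1)$. Let $m=\lceil\sqrt n\rceil$, $c^h=\Theta(n^\kappa)$ and $\sigma_j=\rho^j$, with $\rho$ fixed.*

*(a) If $1/c<\rho<1$ and $d/\log n\to\infty$, then $P_b=\Theta(\lambda^{b/s})=\Theta(n^{-b(\kappa-1/2)/s})$.*

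*(b) If $\rho=1$ and $d/\log^3n\to\infty$, then $P_b=\Theta((\log n)^{-b/2})$.*

PROOF. In both cases $\xi=n^{-\omega(1)}$. In (a), $\delta_j=\Theta(\rho^{h-j})$. Since $\rho c>1$, both $\Phi$ and $\delta_g$ have order $\rho^{h-g}=c^{(g-h)/s}=\Theta(\lambda^{1/s})$. In (b), $\delta_g=(h-g+1)^{-1/2}$, and $\Phi$ has the same order by (10). Apply Theorem 2.6 with $k=b$, and Theorem 2.7. □

In particular, the exponent $1/s$ in Theorem 2.4 cannot be increased for any $c$ and any $0<\epsilon<1-1/c^2$.

#### 2.2.4 Cluster size and recursion

We return to the general model.

**THEOREM 2.9.** *Under the assumptions of Theorem 2.4, in every dimension, all clusters have $\tilde O(n/m+nw)$ points with probability $1-O(\nu^{-4})$.*

PROOF. The cluster of $y$ is contained in $D(y)\cup\{y\}$. Apply Lemma 2.2(a). □

For the recursive scheme, choose an integer $f\ge2$ with $fN\le n$. Let $S_j$ have size $n_j$, where
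$$n_0=n,\qquad n_1=\lfloor n/(fN)\rfloor,\qquad n_{j+1}=\lfloor n_j/f\rfloor\quad(j\ge1).$$
Stop at the first $L\ge1$ with $n_L<f$. Then $L=O(\log n)$, and the index has $O(n)$ pointers.

**THEOREM 2.10.** *Under the assumptions of Theorem 2.4 with $\nu=n$, in every dimension, the recursive scheme returns the exact $K$ nearest neighbors with probability $1-\tilde O(f^{-1/s})$. With probability $1-O(n^{-3})$ over the data and the samples, every query costs $\tilde O(fN)$ distance computations.*

PROOF. For $0\le j<L$, regard $S_j$ as a data set from the model, with leaders $S_{j+1}$. Seek $K$ neighbors when $j=0$ and one neighbor when $j\ge1$. Keep $\nu=n$ at every level.

For $j=0$, the parameter $\lambda$ is $n_1N/n\le1/f$. For $j\ge1$ it is $n_{j+1}/n_j+n_{j+1}w\le2/f$, because $n_1w\le1/f$. By Theorem 2.4 and a union bound, all $L$ of these one-level searches succeed with probability $1-\tilde O(f^{-1/s})$.

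Suppose they do. Scanning $S_L$ finds its point nearest to $q$. By induction, the descent finds the nearest point of each of $S_{L-1},\dots,S_1$. The last cluster scanned then contains the $K$ true neighbors.

By Theorem 2.9, clusters have size $\tilde O(f)$ at levels $j\ge1$, and size $\tilde O(fN)$ at level $0$. Summing over the levels gives the cost. □

Take $f$ to be a sufficiently large power of $\log n$, and scan all of $S$ if $fN>n$. The search is then exact with probability $1-o(1)$, and it uses $\tilde O(K+nw)$ distance computations.
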